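# How much noise can the exponential-variance prior tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponential-variance prior of Pati & Bhattacharya adapts to every Sobolev smoothness, up to a logarithmic factor, when the noise level is known. We ask what happens when the true noise variance is $\eta$ times the one used in the likelihood. For a Gamma hyperprior there is an explicit critical value of $\eta$. Below it the rate is unaffected. Above it the posterior is inconsistent, and we compute its limiting loss. A slightly lighter hyperprior tail gives the same rate for $\eta$ as large as a multiple of $\log n$, and we prove that no prior with a smaller logarithmic factor can adapt under that much noise. The same transition occurs in rescaled Gaussian process regression with serially correlated errors, even when the error variance is learned.

*Keywords:* adaptive; Gaussian process; misspecification; phase transition; posterior contraction; sequence model.

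## 1. Introduction

Suppose that we observe
$$X_i=\theta_{0i}+\sqrt{\eta/n}\,Z_i,\qquad Z_i\overset{iid}{\sim}N(0,1),\quad i=1,2,\dots,\tag{1}$$
with $\theta_0\in\ell_2$, and compute the posterior as though $\eta$ were one:
$$\Pi(d\theta\mid X)\propto\exp\Big\{n\sum_i\theta_iX_i-\frac n2\sum_i\theta_i^2\Big\}\,\Pi(d\theta).\tag{2}$$
Equivalently, the correct likelihood is raised to the power $\eta$. Under a single Gaussian prior the posterior mean is linear, and a fixed $\eta$ only affects constants. Under a hierarchical prior, a hyperparameter may mistake the excess noise for signal.

Pati & Bhattacharya [1] proposed the prior variances $a^{-1}e^{-i/a}$, with a random inverse bandwidth $a$, as a counterpart of the rescaled Gaussian process of van der Vaart & van Zanten [2]. For $\eta=1$ they obtained the minimax rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor, for every smoothness $\beta>0$. Hadji & Szabó [3] studied rates and credible sets for this prior, again for $\eta=1$ and with $a$ restricted to be $o(n)$. Logarithmic factors also arise for sieve and heat kernel priors [4, 5], while the block prior of Gao & Zhou [6] avoids them.

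Powers $\eta<1$ are covered by the theory of fractional posteriors [7]. Kleijn & van der Vaart [8] gave sufficient conditions for contraction under a wrong error law, and Grünwald & van Ommen [9] demonstrated failures under heteroscedasticity. Two frequentist works are closest to our question. Birgé & Massart [10] showed that model selection breaks down below a minimal penalty. Krivobokova & Kauermann [11] found that likelihood-based tuning of penalized splines withstands moderately misspecified correlation, unlike cross-validation. We know of no earlier determination of the breakdown point for the posteriors in [1, 2].

In this paper we locate that point. It depends on two features of the prior that play a minor role in [1]: the normalization $1/a$, and the logarithmic exponent in the tail of the hyperprior. We first describe the transition for Gamma and heavier-tailed hyperpriors. We next show that lighter tails remove it for every fixed $\eta$, and that the resulting trade-off between accuracy and tolerance to noise is optimal among all priors. Finally, we establish the transition for the Gaussian process itself.

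## 2. Preliminaries

Write $\|\cdot\|$ for the $\ell_2$ norm and $\|\theta\|_\beta^2=\sum_i i^{2\beta}\theta_i^2$. Let $\Theta_\beta=\{\|\theta\|_\beta<\infty\}$ and $\Theta_\beta(B)=\{\|\theta\|_\beta^2\le B\}$. Expectation under (1) is denoted by $\mathbb E_{\theta_0,\eta}$. The posterior *contracts at rate* $\epsilon_n$ if, for some $M>0$,
$$\mathbb E_{\theta_0,\eta}\,\Pi(\|\theta-\theta_0\|>M\epsilon_n\mid X)\to0.$$
If the normalizing constant in (2) is infinite, bounded sets are assigned posterior mass zero. This convention is needed only in Theorem 3.3.

We write $C^\beta[0,1]$ for the Hölder space, $\|f\|_n^2=n^{-1}\sum_{j\le n}f(j/n)^2$, and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g(\omega)\,d\omega$. Positive constants $c,C$ may change from line to line, and $\lesssim$ means inequality up to such a constant.

## 3. Prior specification and main results

All proofs are in the Supplement. The prior is
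$$\theta_i\mid a\overset{ind}{\sim}N(0,\tau_i^2),\qquad \tau_i^2=a^{-1}e^{-i/a},\qquad a\sim h,\tag{3}$$
where the density $h$ on $(0,\infty)$ satisfies
$$\log h(x)=-\{D+o(1)\}\,x\log^qx,\qquad x\to\infty.\tag{4}$$
We allow $D>0,\ q\ge0$, which includes condition (7) of [1] with $D_1=D_2$. We also allow $D=q=0$, which covers half-Cauchy and log-normal densities. A Gamma density has $q=0$ and rate parameter $D$. Set
$$L_n=(\log n)^{\max(1,\,q-1)},\qquad \epsilon_n=(L_n/n)^{\beta/(2\beta+1)}.$$

Consider first $q=0$. With $r=\|\theta_0\|^2$, define
$$\Lambda(y)=\int_0^y\frac{x\,dx}{1-e^{-x}},\qquad G(y)=2D+r(1-e^{-y})+\Lambda(y),\qquad \eta_c=\inf_{y>0}\frac{G(y)}y,$$
$$F(y)=\frac{G(y)-\eta y}{e^y-1},\qquad R(y)=re^{-2y}+\frac{y+\eta(y-1+e^{-y})}{e^y-1}.$$
At $y=0$, $F$ and $R$ are defined by their limits, so $F(0)=\infty$ if $D>0$.

**Theorem 3.1.** *Let $q=0$, and fix $\eta>0$ and $\theta_0\in\Theta_\beta$.*

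*(i) If $\eta<\eta_c$, the posterior contracts at rate $\epsilon_n$.*

*(ii) If $\eta>\eta_c$, then $F$ has a unique minimizer $y_*\in[0,2\eta)$, and for every $\varepsilon>0$,*
$$\mathbb E_{\theta_0,\eta}\,\Pi\Big(|\log(1+n/a)-y_*|+\big|\|\theta-\theta_0\|^2-R(y_*)\big|>\varepsilon\Bigm|X\Big)\to0.$$

*(iii) If $\eta=\eta_c$, $h$ is a Gamma density and $\beta>1/2$, then for large $M$ the posterior probability $\Pi(\|\theta-\theta_0\|\le M\epsilon_n\mid X)$ converges in law to a Bernoulli$(1/2)$ variable.*

The transition is discontinuous, because $R(y_*)\ge2\eta/(e^{2\eta}-1)$. Its location depends on the norm of the truth and not on its smoothness. We have $\eta_c>1$ unless $r=D=0$. For the standard exponential hyperprior and $r$ near zero, $\eta_c\approx2.58$. Thus a noise standard deviation $1.7$ times the assumed one already makes the posterior inconsistent at weak signals.

To see the mechanism, let $s_i=n\tau_i^2/(1+n\tau_i^2)$ and
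$$d(a)=\sum_i s_i,\qquad \ell(a)=\sum_i\log(1+n\tau_i^2),\qquad b(a)=n\sum_i(1-s_i)\theta_{0i}^2.$$
By Gaussian integration, the posterior density of $a$ is proportional to $e^{-Q(a)/2}h(a)$, where
$$Q=\ell+b+2\sqrt{n\eta}\sum_i(1-s_i)\theta_{0i}Z_i-\eta\sum_i s_iZ_i^2 .$$

**Lemma 3.1.** *For each $\delta\in(0,1)$ there is a random variable $W$, bounded in probability uniformly in $n,\eta,\theta_0$, such that for all $a>0$,*
$$|Q-(\ell+b-\eta d)|\le\delta(b+\eta d)+\eta W.$$

Fitting noise therefore earns $\eta$ per effective dimension, and the prior charges $\ell/d$. The charge is about $\frac12\log(n/a)$ when $a\ll n$. Because of the factor $1/a$ in (3), it is bounded when $a\asymp n$, and a competing mode can form there. For $q>0$ the hyperprior suppresses this mode.

**Theorem 3.2.** *Let $q>0$, $\theta_0\in\Theta_\beta$ and $\eta=\eta_n$.*

*(i) Suppose $q<2$. If $\limsup\eta_n/(\log n)^{q/2}<2\sqrt D$, the posterior contracts at rate $\epsilon_n$. If $\liminf\eta_n/(\log n)^{q/2}>2\sqrt D$, then for every $\kappa>0$,*
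$$\mathbb E_{\theta_0,\eta_n}\Pi(\|\theta-\theta_0\|\le n^{-\kappa}\mid X)\to0.$$

*(ii) Suppose $q\ge2$. There is $c=c(D,q,\beta)>0$ such that the posterior contracts at rate $\epsilon_n$ whenever $\eta_n\le cL_n$. For $q=2$, $c$ depends only on $D$.*

*Both contraction statements hold uniformly over $\Theta_\beta(B)$.*

Every $q\in[0,2]$ gives the same rate, whose logarithmic exponent is less than half that in [1, Theorem 3.2]. Over this range the tolerated noise grows from a constant to order $\log n$. The next result shows that part (ii) has the best possible order.

**Theorem 3.3.** *Let $\Pi_n$ be arbitrary priors on $\ell_2$. Suppose that $\rho_n\to0$, $n\rho_n^2\to\infty$ and*
$$\sup_{\theta_0\in\Theta_\beta(B)}\mathbb E_{\theta_0,1}\,\Pi_n(\|\theta-\theta_0\|>\rho_n\mid X)\to0.$$
*There is $C=C(\beta,B)$ such that, if $\eta_n\ge\max(1,Cn\rho_n^{2+1/\beta})$, then for every $\theta_0\in\Theta_\beta(B/4)$,*
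$$\mathbb E_{\theta_0,\eta_n}\Pi_n\big(\|\theta-\theta_0\|\le\rho_n/\sqrt{\eta_n}\bigm|X\big)\to0.$$

For $\rho_n=M\epsilon_n$, the condition is that $\eta_n$ exceed a constant multiple of $L_n$. At that level even $\theta_0=0$ is recovered no faster than $n^{-\beta/(2\beta+1)-o(1)}$, so adaptation to higher smoothness is lost.

In particular, every prior that attains the exact minimax rate, including that of [6], stops adapting at some fixed $\eta$. Moreover, a prior that still adapts at $\eta_n=c\log n$ cannot have a uniform rate $o\{(\log n/n)^{\beta/(2\beta+1)}\}$ at $\eta=1$. The prior (3) with $q=2$ attains this bound.

### 3.1. Connection with rescaled Gaussian process priors

In (1), one could recover $\eta$ from the data and correct the likelihood. We now give a setting in which learning the variance does not prevent the transition. Let
$$Y_j=f_0(j/n)+\xi_j,\qquad j=1,\dots,n,$$
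where $(\xi_j)$ is a centered stationary Gaussian sequence with absolutely summable autocovariances $\gamma_k$. Put $v(\omega)=\sum_k\gamma_ke^{ik\omega}$.

Following [2], we model the errors as independent $N(0,\sigma^2)$ variables. Given $a$, the function $f$ is a centered Gaussian process with covariance $e^{-a^2(x-x')^2}$. The density of $a$ satisfies (4) with $D>0$. Independently, $\sigma$ has a prior $\nu$ with compact support $\Sigma\subset(0,\infty)$, possibly a single point.

For $t>0$, let $g_t(\omega)=\sum_{k\in\mathbb Z}e^{-t^2k^2}e^{ik\omega}$ and
$$\Phi(t,\sigma)=\Big\langle\log(\sigma^2+g_t)+\frac v{\sigma^2+g_t}\Big\rangle+\frac{\int_0^1f_0^2}{\sigma^2+g_t(0)}+2Dt.$$
Set $\Phi(0,\sigma)=\log\sigma^2+\gamma_0/\sigma^2$ and $\Phi(t)=\min_{\sigma\in\Sigma}\Phi(t,\sigma)$.

**Theorem 3.4.** *Let $f_0\in C^\beta[0,1]$ with $\beta>0$.*

*(i) If $q>0$, or if $q=0$ and $\Phi(t)>\Phi(0)$ for all $t>0$, the posterior contracts in $\|\cdot\|_n$ at rate $\tilde\epsilon_n=\{(\log n)^{\max(3/2,\,q)}/n\}^{\beta/(2\beta+1)}$.*

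*(ii) If $q=0$ and $\Phi(t)<\Phi(0)$ for some $t>0$, then $\Pi(\|f-f_0\|_n\le c\mid Y)\to0$ in probability for some $c>0$.*

*(iii) Let $q=0$ and $\gamma_k=\sigma_0^2\varrho^{|k|}$ with $\sigma_0\in\Sigma$. Then (i) applies when $|\varrho|$ is small enough, and (ii) applies when $\varrho<1$ is close enough to one.*

So for every $f_0$, the Gamma-rescaled procedure of [2] is inconsistent under some AR(1) errors. Replacing the Gamma tail by any tail with $q>0$ makes it adaptive under all the error sequences considered here, without modeling their dependence.

## 4. Discussion

The logarithmic factor in the rate of the exponential-variance prior is exactly what a posterior must pay to tolerate a logarithmic understatement of the noise variance. A Gamma hyperprior tolerates only a bounded understatement, which is a reason to prefer $q=2$.

We have not optimized the constant in Theorem 3.2(ii) or the logarithmic power in Theorem 3.4. The critical case is settled only under the assumptions of Theorem 3.1(iii). Random designs and a learned amplitude remain to be studied.

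## Supplement: proofs

### S1. Proof of Lemma 3.1

Put $\mu_i=\sqrt n\,\theta_{0i}$ and, for $k\ge0$,
$$U_k=\sum_{i\le k}(Z_i^2-1),\qquad V_k=\sum_{i>k}\mu_iZ_i,\qquad T_k=\sum_{i>k}\mu_i^2.$$
With $s_0=1$, the numbers $p_k=s_k-s_{k+1}$ form a probability vector. Summation by parts, a familiar device for ordered smoothers [12], gives
$$d=\sum_k kp_k,\qquad b=\sum_k p_kT_k,\qquad Q-(\ell+b-\eta d)=\sum_k p_k(2\sqrt\eta\,V_k-\eta U_k).$$

By the strong law, $W_1=\sup_k(|U_k|-\delta k)$ is finite. The sequence $V_k/\sqrt\eta$ has the law of a Brownian motion $\mathbb B$ at the times $T_k/\eta$. Hence $W_2=\sup_k(2|V_k|/\sqrt\eta-\delta T_k/\eta)$ is stochastically smaller than $\sup_{u\ge0}(2|\mathbb B_u|-\delta u)<\infty$. Take $W=W_1+W_2$. ∎

### S2. Basic estimates

Write $y=\log(1+n/a)$ and $\psi(a)=Da\log^q(a\vee e)$, and let
$$J=\ell+b+2\psi,\qquad I(A)=\int_Ae^{-Q/2}h\,da.$$
Since $\int e^{(1-\delta)\psi}h<\infty$, Lemma 3.1 gives
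$$I(A)\le C_\delta\exp\Big[-\tfrac12\inf_A\{(1-\delta)J-(1+\delta)\eta d\}+\tfrac12\eta W\Big].\tag{5}$$

Both $ay$ and $a\Lambda(y)=\int_0^1a\log(1+wn/a)\,dw/w$ increase with $a$, and $y^2/2\le\Lambda(y)\le y+y^2/2$. Comparing decreasing sums with integrals gives, for all $a>0$,
$$ay-1\le d\le ay\le n,\qquad a\Lambda(y)-\Delta_n\le\ell\le a\Lambda(y),\tag{6}$$
where $\Delta_n=\Lambda(\log(1+n))=O(\log^2n)$. Indeed, the error for $\ell$ is at most $y$ if $a\ge1$, and at most $a\Lambda(y)$ if $a<1$. In particular, $I((0,\infty))<\infty$.

Next, $1-s_i$ is a logistic function of $i/a$, so
$$0\le1-s_i-e^{-y}\le\min(1,i/a).\tag{7}$$
Thus $b\ge nre^{-y}=ar(1-e^{-y})$. For $q=0$ it follows that
$$J\ge aG(y)-\Delta_n.\tag{8}$$

Let $\theta_0\in\Theta_\beta(B)$. We have $n(1-s_i)\le\min(n,ae^{i/a})$, and $e^{x/a}x^{-2\beta}$ is log-convex in $x$. Splitting the sum at $k$ therefore gives, for real $a,k\ge1$,
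$$b\le Ba\max(e,\,e^{k/a}k^{-2\beta})+Bnk^{-2\beta}.\tag{9}$$
Take $k_n=\epsilon_n^{-1/\beta}$ and $a_n=k_n/(2\beta\log k_n)$, so that $n\epsilon_n^2=k_nL_n$. By (4), (6) and (9),
$$\ell+b+|\log h|\lesssim n\epsilon_n^2\quad\text{on }[a_n,2a_n].\tag{10}$$

Given $a$, the posterior is Gaussian with mean $\hat\theta_a=(s_iX_i)_i$ and variances $s_i/n$. Under it, $n\|\theta-\hat\theta_a\|^2$ has mean $d$ and variance at most $2d$. Anderson's and Chebyshev's inequalities give
$$\Pi(n\|\theta-\theta_0\|^2\le d/2\mid a,X)\le8/d.\tag{11}$$

**Lemma S1.** *Suppose that $\eta_n=O(L_n)$, that $A_n\supset[a_n,2a_n]$, and that for some $\zeta\in(0,1)$,*
$$\eta_nd\le(1-\zeta)J+Cn\epsilon_n^2\quad\text{on }A_n.\tag{12}$$
*Then $\log I(A_n)=O_P(n\epsilon_n^2)$, and the posterior conditioned on $a\in A_n$ contracts at rate $\epsilon_n$. This holds uniformly over those $\theta_0\in\Theta_\beta(B)$ for which (12) holds.*

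*Proof.* Note that $\eta_nW=o_P(n\epsilon_n^2)$. By (10) and Lemma 3.1, $I(A_n)\ge e^{-Cn\epsilon_n^2}$ with probability tending to one. By (5) with $\delta=\zeta/4$, also with probability tending to one,
$$I(A_n\cap\{J\ge Kn\epsilon_n^2\})\le e^{(C-\zeta K/4)n\epsilon_n^2},\qquad K\ge0.$$
Taking $K=0$ proves the first claim.

Taking $K$ large confines the conditioned posterior to $\{J\le Kn\epsilon_n^2\}$. On this set $b$, $d\le\ell$ and $\eta_nd$ are all $O(n\epsilon_n^2)$. Moreover,
$$n\|\hat\theta_a-\theta_0\|^2\le2b+2\eta_n\sum_i s_iZ_i^2\le2b+4\eta_nd+2\eta_nW_1.$$
Chebyshev's inequality for $n\|\theta-\hat\theta_a\|^2$ completes the proof. ∎

### S3. Proof of Theorem 3.1

(i) By (6) and (8), $J+\Delta_n\ge\eta_cd$. Apply Lemma S1 with $A_n=(0,\infty)$.

(ii) The function $F$ takes negative values and tends to zero at infinity, so it attains a minimum $-m<0$. Since $G(y)\ge y^2/2$, every minimizer is less than $2\eta$.

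The function $N(y)=G(y)-\eta y+m(e^y-1)$ is nonnegative, and $N=N'=0$ at every minimizer. This includes a minimizer at zero, where $D=0$ and $N'(0)=F(0)+m$. The derivative
$$N'(y)=re^{-y}+\tfrac y2+\tfrac y2\coth\tfrac y2-\eta+me^y$$
is strictly convex. By Rolle's theorem two minimizers would give it three zeros, so $y_*$ is unique.

By (6) and (8), $J-\eta d\ge nF(y)-\Delta_n$. Use this and $d\le n$ in (5), and let $\delta\downarrow0$. For any fixed nonempty Borel set $E\subset(0,\infty)$ we obtain
$$n^{-1}\log I(y\in E)\le-\tfrac12\inf_EF+o_P(1).\tag{13}$$
For a lower bound, fix $y_1>0$ and integrate over a unit interval at $a=n/(e^{y_1}-1)$. On it $b/n\to re^{-y_1}$, by (7) and dominated convergence. So (4), (6) and Lemma 3.1 give
$$n^{-1}\log I((0,\infty))\ge-\tfrac12F(y_1)-o_P(1).$$
Since $\inf_{|y-y_*|>\varepsilon}F>F(y_*)$, the posterior of $y$ concentrates at $y_*$.

It remains to evaluate the loss, uniformly on $y\le y_*+1$. Expand
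$$\|\hat\theta_a-\theta_0\|^2=\sum_i(1-s_i)^2\theta_{0i}^2-\frac{2\sqrt\eta}n\sum_i s_i(1-s_i)\mu_iZ_i+\frac\eta n\sum_i s_i^2Z_i^2.$$
The first term is $re^{-2y}+o(1)$ by (7). In the second, write $s_i(1-s_i)=(1-s_i^2)-(1-s_i)$ and sum by parts. This bounds the term by $4\sqrt\eta\sup_k|V_k|/n=o_P(1)$. For the third, summation by parts and integral comparison give
$$\Big|\sum_i s_i^2(Z_i^2-1)\Big|\le\delta n+W_1,\qquad \sum_i s_i^2=a(y-1+e^{-y})+O(1).$$
Adding $d/n$, the posterior mean of $\|\theta-\theta_0\|^2$ given $a$ is $R(y)+o_P(1)$. Its variance is at most $4\|\hat\theta_a-\theta_0\|^2/n+2/n$. Continuity of $R$ gives the claim.

(iii) Now $D>0$, so the infimum defining $\eta_c$ is attained. Thus $F\ge0$, and the argument above with $m=0$ shows that $F$ has a unique zero $y_c\in(0,2\eta)$.

Split the range of $a$ into $A_0=\{y>4\eta\}$ and $A_1=\{y\le4\eta\}$. On $A_0$,
$$\eta d\le ay^2/4\le(\ell+\Delta_n)/2.$$
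Lemma S1 gives contraction conditionally on $A_0$. As $\beta>1/2$, it also gives $\log I(A_0)=o_P(\sqrt n)$. On $A_1$ we have $d\ge cn$, so by (11) the ball of radius $M\epsilon_n$ has vanishing conditional mass. It therefore suffices to show that $-2n^{-1/2}\log I(A_1)$ has a nondegenerate centered normal limit.

By (13), the part of $A_1$ with $|y-y_c|>\varepsilon$ contributes at most $e^{-cn}$ with probability tending to one. On $|y-y_c|\le\varepsilon$, for small $\varepsilon$, (7) gives $b=nre^{-y}+O(1)$. Hence
$$Q-2\log h=nF(y)+\sqrt n\,H_n(y)+O(\log^2n),$$
$$H_n(y)=2\sqrt\eta\sum_i(1-s_i)\theta_{0i}Z_i-\frac\eta{\sqrt n}\sum_i s_i(Z_i^2-1).$$
Since $|\partial s_i/\partial y|\le e^y(1+i/a)e^{-i/a}$, we have $\mathbb EH_n'(y)^2\le C$ on this range. Therefore
$$\mathbb E\sup_{|y-y_c|\le\varepsilon}|H_n(y)-H_n(y_c)|\le C\varepsilon.$$
Bound the integral above using $F\ge0$. Bound it below using a unit interval of $a$ at $y_c$, where $nF=O(1)$. Letting $\varepsilon\downarrow0$ yields
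$$-2n^{-1/2}\log I(A_1)=H_n(y_c)+o_P(1).$$

Up to $o_P(1)$, the first sum in $H_n(y_c)$ may be restricted to $i\le\log n$ and the second to $i>\log n$. The two terms are then independent. The first is centered normal with convergent variance. The second has a nondegenerate centered normal limit by Lyapunov's theorem. ∎

### S4. Proof of Theorem 3.2

For contraction we check (12) on $(0,\infty)$. It holds for $a<1$, where $d\le\log(1+n)$. For $a\ge1$, (6) gives
$$J+\Delta_n\ge a\big(y^2/2+2D\log^qa\big)\ge d\max\big\{y/2,\ 2\sqrt D(\log a)^{q/2}\big\}.$$

If $q<2$, the maximum is at least $(\kappa/2)\log n$ for $a\le n^{1-\kappa}$, and at least $2\sqrt D\{(1-\kappa)\log n\}^{q/2}$ otherwise. A small $\kappa>0$ gives (12).

If $q=2$, the maximum is at least $\min(1/4,\sqrt D)\log n$, because $y+\log a\ge\log n$.

If $q>2$, then for $a\le a_n$ we have $\eta_nd\lesssim L_na_n\log n\lesssim n\epsilon_n^2$. For $a>a_n$ we have $J\ge2Da\log^qa_n\gtrsim L_nd$. So (12) holds for small $c$.

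For the negative statement, we may assume $\kappa<1$. Let $y_n=2\sqrt D(\log n)^{q/2}$ and $\bar a=n/(e^{y_n}-1)=n^{1-o(1)}$. On $[\bar a,\bar a+1]$, (4), (6) and (9) with $k=a$ give
$$\ell-2\log h\sim\bar ay_n^2,\qquad d\sim\bar ay_n,\qquad b=O(\bar a).$$
Since $\liminf\eta_n/y_n>1$, Lemma 3.1 with small $\delta$ gives $\log I([\bar a,\bar a+1])\ge c\eta_n\bar a$ with probability tending to one. The same lemma gives
$$\log I((0,n^{1-\kappa}])\le\eta_n\{n^{1-\kappa}\log(1+n)+W\}.$$
The posterior thus concentrates on $a>n^{1-\kappa}$, where $d\gtrsim n^{1-\kappa}$. Apply (11). ∎

### S5. Proof of Theorem 3.3

Drop the index $n$ and put $k=\lfloor\{\sqrt B/(4\rho)\}^{1/\beta}\rfloor$, which tends to infinity. Let $\mathcal U$ be the ball of radius $\rho/\sqrt\eta$ about $\theta_0$. We may assume $\Pi(\mathcal U)>0$.

For a unit vector $u$ supported on the first $k$ coordinates, $\theta_u=\theta_0+2\rho u$ belongs to $\Theta_\beta(B)$. Let $\mathcal U_u$ be the ball of radius $\rho$ about $\theta_u$. Write $Z(x)=\sum_i x_iZ_i$.

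We first show that for large $n$ and all such $u$,
$$\Pi(\mathcal U_u)\ge\tfrac1{16}e^{-9n\rho^2/2}\,\Pi(\mathcal U).\tag{14}$$
Generate the data from $\theta_u$ with $\eta=1$. The likelihood ratio $\exp\{\sqrt nZ(\theta-\theta_u)-n\|\theta-\theta_u\|^2/2\}$ has mean one. Consider three events.

- By Markov's inequality, its prior integral over $\mathcal U_u$ is at most $8\Pi(\mathcal U_u)$ with probability at least $7/8$.
- Its integral over $\mathcal U$ is at least $e^{-9n\rho^2/2}\Pi(\mathcal U)$ with probability at least $1/2$. This follows from Jensen's inequality, since the prior average of $Z(\theta-\theta_u)$ over $\mathcal U$ is centered Gaussian.
- By hypothesis, $\Pi(\mathcal U_u\mid X)\ge1/2$ with probability at least $3/4$ for large $n$, uniformly in $u$.

These events intersect, which proves (14).

Now generate the data from $\theta_0$ with noise ratio $\eta$. The posterior weight is $\exp\{\sqrt{n\eta}\,Z(\theta-\theta_0)-n\|\theta-\theta_0\|^2/2\}$. Its integral over $\mathcal U$ has mean at most $e^{n\rho^2/2}\Pi(\mathcal U)$, so it is at most $e^{n\rho^2}\Pi(\mathcal U)$ with probability tending to one.

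Choose $u=Z_{1:k}/\|Z_{1:k}\|$, and let $\bar\theta$ be the prior mean on $\mathcal U_u$. Then $\bar\theta-\theta_0=2\rho u+w$, where $\|w\|\le\rho$ and $w$ depends only on $Z_{1:k}$. Given $Z_{1:k}$, the sum $\sum_{i>k}w_iZ_i$ is centered normal with variance at most $\rho^2$. Hence
$$Z(\bar\theta-\theta_0)\ge\rho\|Z_{1:k}\|-O_P(\rho)\ge\rho\sqrt k/2$$
with probability tending to one. Jensen's inequality on $\mathcal U_u$ and (14) now give
$$\Pi(\mathcal U\mid X)\le16\exp\big\{10n\rho^2-\tfrac12\rho\sqrt{n\eta k}\big\}.$$
This tends to zero if $\eta k\ge484n\rho^2$, which holds for a suitable $C(\beta,B)$. ∎

### S6. Proof of Theorem 3.4

We reuse the notation for the corresponding matrix quantities. Let $t=a/n$, $\mu=(f_0(j/n))_j$, $\Gamma=\operatorname{cov}(\xi)$, $K=(e^{-t^2(j-l)^2})_{j,l\le n}$ and $S=K(\sigma^2I+K)^{-1}$. Define
$$\ell=\log\det(I+K/\sigma^2),\quad d=\operatorname{tr}S,\quad b=\mu^\top(\sigma^2I+K)^{-1}\mu,\quad m=\operatorname{tr}(S\Gamma)/\sigma^2.$$
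Then $m\le\bar\eta d$, where $\bar\eta=\|v\|_\infty/\min_\Sigma\sigma^2$. The posterior of $(a,\sigma)$ is proportional to $e^{-\mathcal L/2}h(a)\,da\,\nu(d\sigma)$, where
$$\mathcal L=n\log\sigma^2+\ell+Y^\top(\sigma^2I+K)^{-1}Y=n\log\sigma^2+\|\xi\|^2/\sigma^2+Q,$$
$$Q=\ell+b+2\mu^\top(I-S)\xi/\sigma^2-\xi^\top S\xi/\sigma^2.$$

*Step 1: fluctuations.* For each $\delta>0$, with probability tending to one and simultaneously for all $(a,\sigma)$,
$$|\xi^\top S\xi/\sigma^2-m|\le\delta m+C_\delta\log n,\qquad |2\mu^\top(I-S)\xi/\sigma^2|\le\delta b+C_\delta\log n.\tag{15}$$
At a fixed $(a,\sigma)$, the linear form is Gaussian with variance at most $4\bar\eta b$. The quadratic form is a sum of independent $\chi_1^2$ variables with weights in $[0,\bar\eta]$ that total $m$. By [13, Lemma 1], it deviates from $m$ by more than $2\sqrt{\bar\eta mx}+2\bar\eta x$ with probability at most $2e^{-x}$.

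The matrix $K$ is $n^3$-Lipschitz in operator norm as a function of $z=e^{-t^2}\in(0,1)$. On $\{\|\xi\|^2\le Cn\}$, all terms in (15) are thus $O(n^4)$-Lipschitz in $(z,\sigma)$. A union bound over a grid of mesh $n^{-4}$, with $x=9\log n$, proves (15).

*Step 2: traces.* Let $\phi(x)$ be $\log(1+x/\sigma^2)$ or $x/(\sigma^2+x)$. A unit eigenvector $u$ of $K$ has eigenvalue $\langle g_t|\hat u|^2\rangle$, where $\hat u(\omega)=\sum_j u_je^{ij\omega}$. Over an orthonormal eigenbasis, $\sum_u|\hat u|^2=n$. Concavity of $\phi$ gives
$$\operatorname{tr}\phi(K)\ge n\langle\phi(g_t)\rangle.\tag{16}$$

Let $t\le1$ and $\lambda=\log(e/t)$. By Poisson summation, $g_t(\omega)\asymp e^{\lambda-\omega^2/(4t^2)}$ on $[-\pi,\pi]$. Consequently
$$\langle\log(1+g_t/\sigma^2)\rangle\asymp t\lambda^{3/2},\qquad\langle g_t/(\sigma^2+g_t)\rangle\asymp t\lambda^{1/2}.\tag{17}$$

For an upper bound, put $N=n+\lceil(\log n)/t\rceil$. The $N\times N$ circulant with entries $\sum_{p\in\mathbb Z}e^{-t^2(j-l+pN)^2}$ has eigenvalues $g_t(2\pi j/N)$. Its leading $n\times n$ block differs from $K$ by $O(n^{-\log n})$ entrywise. By eigenvalue interlacing,
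$$\operatorname{tr}\phi(K)\le1+\sum_{j\in\mathbb Z}\phi\big(Ce^{\lambda-\pi^2j^2/(Nt)^2}\big).$$
Since $Nt\le a+\log n+1$, we conclude that
$$d\lesssim(a+\log n)\lambda^{1/2},\qquad a\lambda^{3/2}\lesssim\ell\lesssim(a+\log n)\lambda^{3/2}.\tag{18}$$

For $a\ge1/n$ we have $\lambda\lesssim\log n$. For $a<1/n$, $K$ is within $1/n$ of a rank-one matrix in operator norm, so $d\le C$. Hence, for every sufficiently small $t_0>0$,
$$\bar\eta d\le\ell/4+C\log^2n\quad\text{for }a\le t_0n.\tag{19}$$

*Step 3: the range $a\le t_0n$.* By (19) and (15) with $\delta=1/2$,
$$(\ell+b)/2-C\log^2n\le Q\le\ell+2b+C\log n.$$
Let $\mathbb H_a$ be the reproducing kernel Hilbert space of the process. Lemma 4.3 of [2] states that for $f_0\in C^\beta[0,1]$ and large $a$, some $u\in\mathbb H_a$ has $\|u-f_0\|_\infty\le Ca^{-\beta}$ and $\|u\|_{\mathbb H_a}^2\le Ca$. Thus
$$b=\min_{u\in\mathbb H_a}\big\{n\|u-f_0\|_n^2/\sigma^2+\|u\|_{\mathbb H_a}^2\big\}\lesssim na^{-2\beta}+a.$$
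Together with (4) and (18), this gives $\ell+b+|\log h|\lesssim n\tilde\epsilon_n^2$ on $[\tilde\epsilon_n^{-1/\beta},2\tilde\epsilon_n^{-1/\beta}]$.

As in Lemma S1, it follows that $\log\int_0^{t_0n}e^{-Q/2}h=O_P(n\tilde\epsilon_n^2)$ uniformly in $\sigma$. Likewise, the posterior conditioned on $a\le t_0n$ concentrates on $\ell+b\le Cn\tilde\epsilon_n^2$. Given $(a,\sigma)$, the vector $(f(j/n))_j$ has posterior $N(SY,\sigma^2S)$, and
$$\|SY-\mu\|^2\le2\sigma^2b+2\xi^\top S\xi\lesssim b+d+\log n.$$
Since $d\le\ell$, Chebyshev's inequality gives contraction at rate $\tilde\epsilon_n$ conditionally on $a\le t_0n$. Also $\|\xi\|^2/n\to\gamma_0$ in probability, so this range has unnormalized mass $\exp\{-n\Phi(0)/2+o_P(n)\}$.

*Step 4: the range $a>t_0n$.* We always have $\mathcal L\ge-Cn$. If $q>0$, this range has prior mass at most $e^{-cn\log^qn}$ and is negligible. This proves (i) for $q>0$.

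If $q=0$, the same argument discards $a>Tn$ for large $T$. On $[t_0,T]\times\Sigma$ we use the classical circulant approximation [14]. The matrices $K$ and $\Gamma$ have bounded operator norm. They are within $o(\sqrt n)$ in Frobenius norm of the circulants with eigenvalues $g_t(2\pi j/n)$ and $v(2\pi j/n)$. This holds uniformly in $t$, as one sees by truncating the summable covariances at a fixed lag. Uniform continuity of $f_0$ gives $\|K\mu-g_t(0)\mu\|=o(\sqrt n)$. Therefore, uniformly,
$$\frac\ell n\to\Big\langle\log\Big(1+\frac{g_t}{\sigma^2}\Big)\Big\rangle,\qquad\frac mn\to\Big\langle\frac{vg_t}{\sigma^2(\sigma^2+g_t)}\Big\rangle,\qquad\frac bn\to\frac{\int_0^1 f_0^2}{\sigma^2+g_t(0)}.$$

By (15), $(\mathcal L-2\log h)/n\to\Phi(t,\sigma)$ uniformly in probability. The limit is continuous and $\nu$ has support $\Sigma$, so this range has unnormalized mass
$$\exp\Big\{-\frac n2\min_{[t_0,T]}\Phi+o_P(n)\Big\}.$$
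Comparison with Step 3 proves (i).

For (ii), choose $[t_0,T]$ to contain a point where $\Phi<\Phi(0)$. The posterior then concentrates on $t\in[t_0,T]$, where $d\ge cn$ by (16). The argument for (11), applied to $N(SY,\sigma^2S)$, gives the conclusion.

*Step 5: autoregressive errors.* Here $\Phi(0)=\log\sigma_0^2+1$ and $\langle\log v\rangle=\log\{\sigma_0^2(1-\varrho^2)\}$. For $|\varrho|\le1/2$ we have $v\le3\sigma_0^2$. By (17), there is $t_1>0$, not depending on $\varrho$, such that
$$\Phi(t,\sigma)-\Phi(0,\sigma)\ge ct\lambda^{3/2}-Ct\lambda^{1/2}>0,\qquad0<t\le t_1.$$
For $t>t_1$, the inequality $\log x+v/x\ge\log v+1$ gives
$$\Phi(t)-\Phi(0)\ge\log(1-\varrho^2)+2Dt_1,$$
which is positive for small $|\varrho|$.

As $\varrho\uparrow1$, the measure $v(\omega)\,d\omega/(2\pi)$ converges weakly to $\sigma_0^2\delta_0$. For fixed $t$, therefore,
$$\Phi(t,\sigma_0)\to\langle\log(\sigma_0^2+g_t)\rangle+\frac{\sigma_0^2+\int_0^1 f_0^2}{\sigma_0^2+g_t(0)}+2Dt.$$
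By (17), the right side tends to $\Phi(0)-1$ as $t\downarrow0$. So (ii) applies when $\varrho$ is close to one. ∎

## References

[1] D. Pati, A. Bhattacharya, Adaptive Bayesian inference in the Gaussian sequence model using exponential-variance priors, *Statistics & Probability Letters* 103 (2015).

[2] A. W. van der Vaart, J. H. van Zanten, Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth, *Annals of Statistics* 37 (2009) 2655–2675.

[3] A. Hadji, B. Szabó, Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel?, arXiv:1904.01383.

[4] J. Arbel, G. Gayraud, J. Rousseau, Bayesian optimal adaptive estimation using a sieve prior, arXiv:1204.2392.

[5] I. Castillo, G. Kerkyacharian, D. Picard, Thomas Bayes' walk on manifolds, arXiv:1206.0459.

[6] C. Gao, H. H. Zhou, Rate exact Bayesian adaptation with modified block priors, *Annals of Statistics* 44 (2016).

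[7] A. Bhattacharya, D. Pati, Y. Yang, Bayesian fractional posteriors, *Annals of Statistics* 47 (2019).

[8] B. J. K. Kleijn, A. W. van der Vaart, Misspecification in infinite-dimensional Bayesian statistics, *Annals of Statistics* 34 (2006) 837–877.

[9] P. Grünwald, T. van Ommen, Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it, *Bayesian Analysis* 12 (2017).

[10] L. Birgé, P. Massart, Minimal penalties for Gaussian model selection, *Probability Theory and Related Fields* 138 (2007).

[11] T. Krivobokova, G. Kauermann, A note on penalized spline smoothing with correlated errors, *Journal of the American Statistical Association* 102 (2007).

[12] A. Kneip, Ordered linear smoothers, *Annals of Statistics* 22 (1994).

[13] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, *Annals of Statistics* 28 (2000).

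[14] R. M. Gray, Toeplitz and circulant matrices: a review, *Foundations and Trends in Communications and Information Theory* 2 (2006).
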